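# First-Order Capacity of Rapidly-Varying MmWave Channels with Scheduled Beam Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a millimeter-wave (mmWave) channel is redrawn in every slot, beamforming gain must be bought again in every slot with training time. Codebook selection optimizes this exchange over beam sweeps. We optimize it over all transmission schemes by finding the leading term of the Shannon capacity. The model has an $N$-element transmit array with a per-symbol power limit, one receive antenna, $L$ paths with independent uniform directions, slots of $T$ symbols, and noiseless feedback at preset times. Let $\rho$ be the SNR before beamforming.

(i) As $\rho\to0$ with $N\approx\rho^{-b}$ and $b>1$, the critical slot length for $r$ feedback rounds is $1/\rho$ times the $r$-fold logarithm of $1/\rho$. On this scale we find the first-order capacity for any $L$ and any fading law of finite power.

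(ii) For one path, fixed $\rho$, $T\to\infty$ and $\log N$ at least of order $T^r$, the capacity is an explicit constant times $T^r$.

(iii) For one path with a bounded fading density, fixed $T$ and $\rho\to\infty$, we find the exact pre-log of every feedback schedule. With feedback after each symbol and an unlimited array it is $F_T/T$, where $F_T$ is the $T$-th Fibonacci number.

In regimes (i) and (ii), a single feedback round already beats the best codebook sweep by an unbounded factor.

## KEYWORDS

millimeter-wave, beam alignment, rapidly-varying channel, feedback capacity, training overhead

## 1 INTRODUCTION

An antenna array delivers its gain only after the transmitter (TX) has learned where the receiver (RX) is. If the channel changes quickly, this search is repeated in every slot and competes with data for airtime.

Zhang, Basu, Shakkottai and Heath [1] address this conflict with a family of codebooks of different beamwidths. In each slot the TX sweeps one codebook, receives one report, and sends data on the strongest beam. Their algorithms learn the best codebook with logarithmic regret. In the Shannon-rate model of [1, Remark 5], up to a constant in the antenna gain, a sweep of $n$ beams in a slot of $T$ symbols earns

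$$\Big(1-\frac nT\Big)\,\mathbb E\log\big(1+n\rho|\alpha|^2\big),\tag{1}$$

where $\alpha$ is the path gain.

Their benchmark is itself a sweep, so it does not tell us how much the link can carry. The TX could probe many directions at once, leave some directions unprobed, or send data while it trains. It could also use more feedback rounds, whose overhead [1] counts against hierarchical search. Weighing these options requires the capacity as a function of the feedback schedule.

In this paper we compute that capacity to first order, in the model of Section 3. For example, take one path, one report, fixed SNR, long slots and $\log N$ proportional to $T$. The capacity is then asymptotic to the maximum over $n$ of

$$\Big(1-\frac nT\Big)\,\mathbb E\min\big\{\log N,\ n\log(1+\rho|\alpha|^2)\big\}.\tag{2}$$

Compared with (1), the training length has moved outside the logarithm. **Our contributions are as follows.**

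(1) **Capacity formulas.** We prove matching upper and lower bounds in the three regimes of the abstract: low SNR with any number of paths (Theorem 3), fixed SNR with one path (Theorem 5), and high SNR with one path (Theorem 7). For several paths with bounded conditional fading densities, the high-SNR formula is correct within a factor $e$. The upper bounds allow any mixture of training and data.

(2) **Algorithms and design consequences.** Two explicit schemes attain the formulas. Every codebook sweep is limited to rate $\log(1+L\rho T)$, which is a vanishing fraction of capacity in the first two regimes. At low SNR, it can be strictly suboptimal to cover the angular space evenly.

## 2 SYSTEM MODEL

The TX has a uniform linear array of $N$ elements and controls the amplitude and phase of each element. The RX has one antenna. Time is divided into slots of $T$ symbols. As in [1], the channel is constant within a slot and independent across slots. Neither end knows its realization.

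At preset times in a slot, the RX reports what it has received so far. Reports are noiseless and take no airtime. We do not require separate training and data phases.

**Remark 1.** *The protocol of [1] uses one report per slot. Here we limit when reports occur but not what they contain, so a report may carry more than a beam index. We measure throughput by Shannon rate, without a largest modulation and coding scheme, and we do not model receive beamforming.*

## 3 PROBLEM STATEMENT

### 3.1 Beams and channel

Index the antennas by $-\lfloor (N-1)/2\rfloor,\dots,\lceil (N-1)/2\rceil$. A *beam* is a trigonometric polynomial $x(\vartheta)$ on $[0,1)$ with these frequencies and with power $\int_0^1|x|^2\le1$. Its coefficients are the antenna inputs. By Cauchy–Schwarz, $|x(\vartheta)|^2\le N$.

If beam $x_t$ is sent at symbol $t$, the RX observes

$$y_t=s_t+z_t,\qquad s_t=\sqrt\rho\sum_{l=1}^L\alpha_l\,x_t(\theta_l).\tag{3}$$

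The noises $z_t$ are i.i.d. $\mathcal{CN}(0,1)$. The directions $\theta_l$, measured as spatial frequencies, are i.i.d. uniform on $[0,1)$. The gain vector $\alpha\in\mathbb C^L$ has an arbitrary law with $\mathbb E\|\alpha\|^2=1$. Noises, directions and gains are mutually independent. In all limits, $L$ and the law of $\alpha$ are fixed.

### 3.2 Feedback schedules and capacity

A *schedule* is a nondecreasing integer function $f$ on $\{1,\dots,T\}$ with $0\le f(t)<t$. At symbol $t$ the TX knows $y_1,\dots,y_{f(t)}$. This definition includes delayed feedback.

An *$r$-round schedule* cuts the slot into blocks of lengths $n_1,\dots,n_{r+1}\ge1$, with a report after each of the first $r$ blocks. A *policy* is a deterministic rule that chooses each $x_t$ from $y_1,\dots,y_{f(t)}$.

Codes may span many slots. The encoder may randomize and may use all outputs of earlier slots. Let $C_f$ be the supremum of rates, in nats per symbol, achievable with vanishing error probability under schedule $f$. Let $C_r$ be the maximum of $C_f$ over $r$-round schedules.

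### 3.3 A regularity condition

The following condition is used only at high SNR. It holds for independent Rayleigh or Rician paths.

**Assumption 2.** *There is a constant $M_0$ such that each $\alpha_l$, given the other gains, has a density on $\mathbb C$ bounded by $M_0$.*

## 4 ALGORITHMS AND CAPACITY GUARANTEES

### 4.1 Notations

Logarithms are natural unless a base is shown. We write $a^+=\max(a,0)$ and $\log^+a=(\log a)^+$. For small $\rho$, put $\ell_0=1/\rho$ and $\ell_{j+1}=\log\ell_j$.

The gain on path $l$ at symbol $t$ is $g_{t,l}=|x_t(\theta_l)|^2$. Its average over block $j$ is $\bar g_{j,l}$, and $\gamma_{j,l}=\rho|\alpha_l|^2\bar g_{j,l}$.

A *$K$-cell beam* is a function of power at most one that is constant on each cell $[(k-1)/K,k/K)$. We describe the algorithms with such beams. Lemma 13 converts them into beams of the array.

### 4.2 Coded sweeping

Algorithm 1 gives each angular cell a random signature and probes all cells together. After a report, it moves power toward the cells whose signatures match the received vector. It never has to decide on a single direction. Partial knowledge of the direction therefore still yields a partial beamforming gain.

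---
**Algorithm 1** Coded Sweeping

Input: $\varepsilon\in(0,1/2)$, block lengths $n_1,\dots,n_r\ge2$, and a bounded profile $\omega\ge0$ on $[0,1)$ with $\int\omega>0$.

1. Set $K=\lfloor N^{1-\varepsilon}\rfloor$ and $G=K^{1-\varepsilon}$. Give cell $k$ the weight $w_k=(1-\varepsilon)K\int_{\text{cell }k}\omega\big/\!\int\omega$.
2. For $j=1,\dots,r$, with $n=n_j$:
   - Draw independent vectors $c_k\sim\mathcal{CN}(0,I_n)$. At the $i$-th symbol of the block, send the beam equal to $\sqrt{w_k}\,c_{k,i}$ on cell $k$.
   - From the reported block $y\in\mathbb C^n$, compute
$$p_k=\Big(1-\frac{|\langle c_k,y\rangle|^2}{\|c_k\|^2\|y\|^2}\Big)^{n-1},\qquad w_k\leftarrow\min\{G,\ \varepsilon\,p_k^{\varepsilon-1}w_k\}.$$
3. Draw independent scalars $c_k\sim\mathcal{CN}(0,1)$, and let $x_*$ equal $\sqrt{w_k}\,c_k$ on cell $k$. Send one pilot and then data on $x_*$.

Any beam whose power would exceed one is replaced by zero.

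---

### 4.3 Capacity at low SNR

We first treat links that need beamforming gain to carry a useful rate.

**Theorem 3.** *Fix $r\ge1$. Let $\rho\to0$ with*
$$\frac{\log N}{\log(1/\rho)}\to b\in(1,\infty),\qquad \frac{\rho T}{\ell_r}\to\lambda\in(0,\infty).$$
*Then, for any $L$ and any law of $\alpha$,*

$$\frac{C_r}{\log(1/\rho)}\to V:=\sup_{\omega}\Big(1-\frac1\lambda\int_0^1\omega\Big)^{+}\ \mathbb E\,\psi_r\Big(\max_l|\alpha_l|^2\omega(\theta_l)\Big).\tag{4}$$

*The supremum is over integrable $\omega\ge0$, and*
$$\psi_1(x)=(\min\{x,b\}-1)^+,\qquad \psi_r(x)=(b-1)\mathbf 1\{x>1\}\quad(r\ge2).$$

*Proof.* See Appendix C. □

The function $\omega$ is the normalized energy that the first block spends on each direction. Taking $\omega$ large on a small set shows that $V>0$. Since $\psi_r(x)\le(b-1)x$, we have $V\le(b-1)\lambda/4$. If $\alpha\ne0$ almost surely, the choice $\omega\equiv\sqrt\lambda$ gives $V\to b-1$ as $\lambda\to\infty$, which corresponds to the full array gain. Thus $\ell_r/\rho$ is the critical slot length, and each further report replaces the factor $\ell_r$ by its logarithm.

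**Remark 4.** *Even coverage can be strictly suboptimal. Take $L=r=1$ and $|\alpha|=1$. The concave envelope of $\psi_1$ is $(b-1)\min\{1,x/b\}$, so*
$$V=(b-1)\cdot\begin{cases}\lambda/(4b),&\lambda\le2b,\\ 1-b/\lambda,&\lambda\ge2b.\end{cases}$$
*For $\lambda<2b$, the optimal profile probes only a fraction $\lambda/(2b)$ of the directions. For $\lambda\le1$, every constant profile gives zero in (4).*

### 4.4 Capacity at fixed SNR

**Theorem 5.** *Let $L=1$, and fix $\rho>0$ and $r\ge1$. Let $T\to\infty$ with $(\log N)/T^r\to B\in(0,\infty]$. Then*

$$\frac{C_r}{T^r}\to\max_{0\le u\le1}\,(1-u)\,\mathbb E\min\Big\{B,\ \Big(\frac ur\Big)^r\log(1+\rho|\alpha|^2)\Big\}.\tag{5}$$

*For $B=\infty$ the limit is $\mathbb E\log(1+\rho|\alpha|^2)/(r+1)^{r+1}$.*

*Proof.* See Appendix D. □

**Remark 6.** *Here even coverage and equal training blocks are optimal to first order. Algorithm 1 then depends on the fading law only through the training fraction $u$. For $r=1$, the objective in (5) is $1-u$ times a nondecreasing concave function, and is therefore concave. So the unimodality that [1] assumes for sweeps holds for the optimal trade-off curve.*

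### 4.5 Capacity at high SNR for every schedule

In a short slot every symbol matters, and so does the cost of learning the path gain. For a schedule $f$, define

$$A_t=1+\sum_{1\le i<f(t)}A_i,\qquad t=1,\dots,T.\tag{6}$$

This sequence is nondecreasing. We will see that $\rho^{A_t}$ is the largest SNR reachable at symbol $t$. The last reported symbol is missing from the sum because one symbol's worth of resolution is spent on the unknown gain.

Algorithm 2 treats the digits of the direction as a prefix of the message. The TX does not know these digits, but it can shape a beam so that each direction receives its own digits. The algorithm uses the $4^d$-point constellations
$$\mathcal Q_d=\big\{\big(1+2^{-d}(k+\mathrm ik')\big)/3:\ k,k'\in\{0,\dots,2^d-1\}\big\}.$$
Their points have modulus in $[1/3,1]$ and spacing $2^{-d}/3$.

---
**Algorithm 2** Digit Beams

Input: schedule $f$, array exponent $b$, and $\varepsilon\in(0,1)$.

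1. Set $m=\min\{A_{T-1},1+b\}$, $D=\lfloor(1-\varepsilon)\log_4\rho\rfloor$ and $\nu=\lfloor(m-1)D\rfloor$.
2. Set $D_t=\min\{D+\nu,DA_t\}$ and $\nu_t=D_t-D$. Set $d_1=0$, and $d_t=D_{t-1}$ for $t\ge2$.
3. For each $\vartheta\in[0,1/L)$, form a string from the first $\nu$ base-4 digits of $L\vartheta$, followed by the data digits. Cut it into chunks of lengths $d_1,\dots,d_T$. Let $c_t(\vartheta)\in\mathcal Q_{d_t}$ encode chunk $t$.
4. At symbol $t$, let $I_t\subset[0,1/L)$ be the interval specified by the first $\nu_t$ decoded digits. Send $x_t(\vartheta)=2^{\nu_t}c_t(\vartheta)\mathbf 1\{\vartheta\in I_t\}$.
5. Decode with $\hat c_1=1/3$. For $t\ge2$, let $\hat c_t$ be the point of $\mathcal Q_{d_t}$ nearest to $2^{\nu_{t-1}-\nu_t}\hat c_{t-1}y_t/y_{t-1}$.

---

**Theorem 7.** *Suppose Assumption 2 holds. Fix $T\ge2$ and a schedule $f$. Let $\rho\to\infty$ with $\log N/\log\rho\to b\in[0,\infty]$, and put*

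$$d_f=\frac1T\Big(1+\sum_{t=1}^{T-2}\min\{A_t,\,1+b\}\Big).\tag{7}$$

*If $L=1$, then $C_f/\log\rho\to d_f$. If $L\ge2$, then*
$$\Big(1-\frac1L\Big)^{L-1}d_f\le\liminf\frac{C_f}{\log\rho}\le\limsup\frac{C_f}{\log\rho}\le d_f.$$

*Proof.* See Appendix E. □

**Remark 8.** *Three schedules illustrate (7).*

- *With no feedback, $A_t=1$ and $d_f=1-1/T$. This is the classical noncoherent pre-log [11].*
- *With one report after $n\le T-2$ symbols, $Td_f=1+n+(T-2-n)\min\{n,1+b\}$.*
- *With a report after every symbol, $A_t$ is the Fibonacci sequence $1,1,2,3,5,\dots$. For $b=\infty$ this gives $d_f=F_T/T$.*

## 5 COMPARISON WITH CODEBOOK SWEEPING

Call a scheme a *sweep* if, in each slot, it sends only multiples (of modulus at most one) of at most $T$ beams chosen before the slot. This covers every codebook family and selection rule of the kind studied in [1], including the genie that knows the best codebook.

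**Proposition 9.** *The rate of a sweep is at most $\log(1+L\rho T)$.*

*Proof.* Let $v_j$ be the beams chosen for a slot. They are independent of its channel, and $|s_t|^2\le\rho\|\alpha\|^2\sum_{l,j}|v_j(\theta_l)|^2$. Hence $\mathbb E|s_t|^2\le L\rho T$. The Gaussian maximum-entropy bound and Fano's inequality give the claim. □

With one report, sweeps therefore earn $O(\log\log(1/\rho))$ in the regime of Theorem 3, where capacity is $\Theta(\log(1/\rho))$. They earn $O(\log T)$ in the regime of Theorem 5, where capacity is $\Theta(T)$.

The next table gives the high-SNR pre-log for $L=1$ and $T=10$, computed from (7) and Proposition 9.

| Scheme | $b=1$ | $b=2$ | $b=\infty$ |
|---|---|---|---|
| No feedback | 0.9 | 0.9 | 0.9 |
| Any sweep | ≤ 1 | ≤ 1 | ≤ 1 |
| Optimal, one report | 1.5 | 1.9 | 2.1 |
| Optimal, a report after every symbol | 1.5 | 2.0 | 5.5 |

These comparisons are asymptotic. Theorem 5 and the last column require extremely large arrays, and we make no claim about gains on a particular testbed.

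## 6 RELATED WORK

**(1) Beamwidth and codebook optimization.** The trade-off between alignment time and throughput is modeled in [2] and learned online in [1]. Throughput-optimal alignment with acknowledgment feedback is studied in [3]. Error exponents of exhaustive and hierarchical search are compared in [4]. These works optimize within given classes of protocols.

**(2) Coded beam alignment.** Probing many directions at once appears in [5]. Search is treated as channel coding in [6], and Grassmannian codes are used for an unknown path gain in [7]. Algorithm 1 belongs to this family. Its angle statistic is the one used for noncoherent decoding in [19]. The map $p\mapsto\varepsilon p^{\varepsilon-1}$ is a standard calibrator of p-values [20].

**(3) Capacity with an unknown channel.** Kramer [8] expresses the feedback capacity of channels with in-block memory as an optimization over code trees. The closest capacity result we know is that of Li and Caire [9], who solve a binary beam-pointing channel with block memory and feedback. The sensing capacity of a Gaussian version is formulated as a dynamic program in [10]. Noncoherent pre-logs are known for rich scattering [11] and for spatially sparse channels [12]. In the latter work, the single-path case reduces to the scalar noncoherent channel. To our knowledge, formulas (4), (5) and (7) are new. Our converses begin with the duality method [18].

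**(4) Adaptive sparse recovery.** Indyk, Price and Woodruff [13] exploit the fact that each localization step raises the SNR of the next. Price and Woodruff [14] show that $m$ measurements in $r$ rounds reveal at most $(Cm/r)^r$ bits about a location, for an unspecified constant $C$. These works anticipate the order $T^r$ in Theorem 5 and the exponential growth of $A_t$. Fully adaptive search at low SNR takes on the order of $1/\rho$ measurements [15, 16]. Iterated logarithms arise in best-arm identification with few rounds [17]. All of these results concern identification up to constant factors, whereas we determine the data rate with its exact leading constant.

## 7 CONCLUSIONS

We have determined, to first order and in three asymptotic regimes, how the feedback schedule limits the capacity of a rapidly-varying mmWave link. At low and fixed SNR, the best codebook sweep falls short of capacity by an unbounded factor, even against schemes with the same number of reports. The exact multipath constants at fixed and high SNR remain open. So do the effects of noisy reports, phase-only arrays and report times that depend on the observations.

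## APPENDIX A: TOOLS FOR THE UPPER BOUNDS

For $\delta>0$, the function $q_\delta(y)=\frac\delta\pi(1+|y|^2)^{-1-\delta}$ is a probability density on $\mathbb C$. Let $p_\phi$ be the density of $y^T=(y_1,\dots,y_T)$ under policy $\phi$.

**Lemma 10.** *For every schedule,*

$$TC_f\le\sup_\phi\mathbb E\Big[\log p_\phi(y^T)-\sum_t\log q_\delta(y_t)\Big].\tag{8}$$

*For an $r$-round schedule and $\varepsilon>0$, there is a constant $\kappa$ depending only on $\varepsilon$ and $L$ such that*

$$C_f\le(1+\varepsilon)\sup_\phi\sum_{j=1}^{r+1}\frac{n_j}T\,\mathbb E\log\big(1+\max_l\gamma_{j,l}\big)+\kappa.\tag{9}$$

*Proof.* Condition on the message, the encoder's randomness and the outputs of earlier slots. The encoder then follows some policy $\phi$ in the current slot, and the slot's output has density $p_\phi$. Given only the earlier outputs, its differential entropy is at most $-\sum_t\mathbb E\log q_\delta(y_t)$. The chain rule and Fano's inequality give (8).

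For (9), take $\delta=\varepsilon$ and note that $p_\phi\le\pi^{-T}\le1$. Jensen's inequality gives $\mathbb E\log(1+|y_t|^2)\le\log2+\mathbb E\log(1+|s_t|^2)$. The average of $|s_t|^2$ over block $j$ is at most $L^2\max_l\gamma_{j,l}$. Concavity of the logarithm finishes the proof. □

**Lemma 11.** *Consider an $r$-round schedule, a policy and a path $l$. For $\varepsilon>0$ and $1\le j\le r$,*

$$\log(1+\bar g_{j+1,l})\le(1+\varepsilon)\sum_{i\le j}(n_i+2)\log(1+\gamma_{i,l})+R,\tag{10}$$

*where $R\ge0$ and $\mathbb E[R\mid\alpha]$ is bounded by a constant depending only on $\varepsilon$ and $r$.*

*Proof.* Condition on $\alpha$ and on the other directions, and subtract the other paths from the outputs. The original outputs can be rebuilt recursively from the new ones. We may therefore assume that there is one path, with known gain, and drop the index $l$.

Let $y$ collect the outputs of the first $j$ blocks, and let $p(y\mid\theta)$ be its conditional density. The beams of block $j+1$ are functions of $y$. So for any density $q$,
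$$\mathbb E\Big[(1+\bar g_{j+1})\frac{q(y)}{p(y\mid\theta)}\Big]=\iint\big(1+\bar g_{j+1}(\vartheta,y)\big)q(y)\,d\vartheta\,dy\le2 .$$
Since $\log a\le a$, it follows that $\log(1+\bar g_{j+1})\le\log(p/q)+R'$, with $R'\ge0$ and $\mathbb ER'\le2$.

Choose $q$ to be a product over blocks. On a block of length $n$, use the mixture of $\mathcal{CN}(0,(1+k/n)I_n)$ over integers $k\ge0$, with weights $1/((k+1)(k+2))$.

Consider a block with signal $s$ and noise $z$, and write $\|s\|^2=n\gamma$. Put
$$J=n\log(1+\gamma),\qquad k=\lceil n\gamma\rceil,\qquad \sigma^2=1+k/n.$$
Keeping only the $k$-th mixture component, the block contributes to $\log(p/q)$ at most

$$2\log(k+2)+n\log\sigma^2+\Big(\frac{\|s+z\|^2}{\sigma^2}-\|z\|^2\Big).\tag{11}$$

Since $n\gamma\le(1+\gamma)J$, we have $k+2\le(1+\gamma)(3+J)$. Also $n\log\sigma^2\le J+1$, and $k/\sigma^2\le\min\{n,\,n\log\sigma^2\}$. Using $\|s\|^2\le k$, the bracket in (11) is at most
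$$\frac{2|\langle s,z\rangle|+\frac kn(n-\|z\|^2)}{\sigma^2}\le\sqrt{J+1}\,\zeta,\qquad \zeta=\frac{2|\langle s,z\rangle|}{\|s\|}+\frac{|n-\|z\|^2|}{\sqrt n},$$
where $0/0=0$. There is no feedback inside a block, so $s$ is independent of $z$ and $\mathbb E\zeta^2\le9$.

Finally, $\sqrt{J+1}\,\zeta\le\varepsilon(J+1)/2+\zeta^2/(2\varepsilon)$ and $2\log(3+J)\le\varepsilon J/2+O_\varepsilon(1)$. Hence (11) is at most
$$(1+\varepsilon)J+2\log(1+\gamma)+\zeta^2/(2\varepsilon)+O_\varepsilon(1).$$
Summing over blocks gives (10). □

The next lemma accounts for the cost of the unknown gain.

**Lemma 12.** *Suppose Assumption 2 holds. Fix a policy, a path $l$ and $n\le T$. Let $v(\vartheta,y^n)\ge0$ satisfy $\int v\,d\vartheta\le1$ for all $y^n$. Let $q$ be a density on $\mathbb C^n$, which may depend on the gains and directions of the other paths. Then*

$$\mathbb E\Big[v(\theta_l,y^n)\Big(1+\rho\sum_{i\le n}g_{i,l}\Big)q(y^n)\Big]\le1+\pi M_0.\tag{12}$$

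*Proof.* Condition on the other paths, and let $\tilde y$ be $y^n$ with their contributions removed. Put $u=\sqrt\rho\,(x_i(\theta_l))_{i\le n}$. Both $\tilde y$ and $u$ are functions of $(\theta_l,y^n)$.

Given $(\alpha_l,\theta_l)$, the density of $y^n$ is $\pi^{-n}\exp(-\|\tilde y-\alpha_lu\|^2)$. We have $\|\tilde y-\alpha_lu\|^2\ge\|u\|^2|\alpha_l-\hat\alpha|^2$, where $\hat\alpha$ is the least-squares fit. So the average of this density over $\alpha_l$ is at most
$$\min\Big\{1,\frac{\pi M_0}{\|u\|^2}\Big\}\le\frac{1+\pi M_0}{1+\|u\|^2}.$$
The denominator cancels the middle factor in (12). What remains is $\iint vq\,d\vartheta\,dy^n\le1$. □

## APPENDIX B: TOOLS FOR THE LOWER BOUNDS

**Lemma 13.** *Fix $\eta>0$. Let $K\to\infty$ with $N\ge K^{1+\eta}$ and $\rho T\le K^{O(1)}$. In any scheme that uses $K$-cell beams, the beams can be replaced by array beams so that:*

*(a) with probability tending to one, every beam changes by $o(1/\sqrt{\rho T})$ at every $\theta_l$;*

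*(b) the joint law of the channel, the TX's randomness and the outputs of a slot changes by $o(1)$ in total variation.*

*Proof.* Let $m=\lceil K^{1+\eta/2}\rceil$ and $p=\lfloor K^{\eta/2}/3\rfloor$. Put
$$\Lambda(v)=\Big(\frac{\sin\pi mv}{m\sin\pi v}\Big)^{2p}.$$
For large $K$, this is a nonnegative trigonometric polynomial with $2p(m-1)+1\le K^{1+\eta}$ centered frequencies. Its coefficients sum to one, and none exceeds the constant term in modulus. Hence $\int\Lambda\ge K^{-1-\eta}$. Moreover, $\Lambda(v)\le4^{-p}$ for $1/m\le|v|\le1/2$.

Replace each beam by its circular convolution with $\Lambda/\int\Lambda$. The result has only array frequencies, and its power does not increase.

A $K$-cell beam has modulus at most $\sqrt K$. At points farther than $1/m$ from all cell edges, the convolution therefore changes it by at most $\Delta=2K^{3/2+\eta}4^{-p}$. This decays faster than any power of $K$. All directions are such points with probability at least $1-2LK/m\to1$, which proves (a).

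Given such a channel and the TX's randomness, the relative entropy between the two output laws is at most $\rho TL\|\alpha\|^2\Delta^2$. Pinsker's inequality gives (b). □

**Lemma 14.** *Suppose that, after $n<T$ symbols and a report, the TX chooses a beam $x_*$. Put $h=\sqrt\rho\sum_l\alpha_lx_*(\theta_l)$. Then*
$$TC_f\ge(T-n-1)\big(\mathbb E\log^+|h|^2-3\big).$$

*Proof.* Send $x_*$ once, and call the output $y_0=h+z_0$. Then send $X_tx_*$, with $X_t$ i.i.d. uniform on the unit disc. The slots form a memoryless channel. Its mutual information is at least $\sum_tI(X_t;y_t,y_0)$, because the inputs are independent.

Bound the conditional entropy of $X_t$ using the test density
$$X\mapsto\frac{|y_0|^2}{2\pi}\exp\big(-|y_t-y_0X|^2/2\big).$$
The variable $y_t-y_0X_t=z_t-z_0X_t$ has second moment at most 2. Hence
$$I(X_t;y_t,y_0)\ge\mathbb E\log|y_0|^2-\log2-1.$$
Averaging over the phase of $z_0$ gives
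$$\mathbb E\log|y_0|^2=\mathbb E\log\max\{|h|^2,|z_0|^2\}\ge\mathbb E\log^+|h|^2-1,$$
where we used $\mathbb E\log|z_0|^2>-1$. □

**Lemma 15.** *Run Algorithm 1 with exact cellwise-constant beams and without the rule that replaces beams by zero. Suppose the initial weights are at most $G$.*

*(a) The probability that some beam has power above one is at most $2^LT\exp(-\varepsilon^2K/(4G))$.*

*(b) Suppose the paths lie in distinct cells $k(1),\dots,k(L)$. Condition on the channel and on the history before a block of length $n$, and put*
$$\gamma=\frac{\rho|\alpha_l|^2w_{k(l)}}{1+\rho\sum_{l'\ne l}|\alpha_{l'}|^2w_{k(l')}}.$$
*Then $\log(1/p_{k(l)})\ge(1-\varepsilon)\,n\log(1+\gamma)$, with probability tending to one as $\min\{n,n\gamma\}\to\infty$.*

*Proof.* (a) Condition on the channel, the noise and the signatures of the occupied cells. This determines all outputs, and the empty cells then evolve independently.

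For an empty cell, the squared cosine between $c_k$ and $y$ has the $\mathrm{Beta}(1,n-1)$ law. So $p_k$ is uniform on $(0,1)$, independently over blocks, and $\mathbb E[\varepsilon p_k^{\varepsilon-1}]=1$. The expected weights of the empty cells therefore always sum to at most $(1-\varepsilon)K$.

Put $\eta=\varepsilon/2$. Unconditionally, the signature entries used at a symbol are independent of the weights in force. For $0\le a\le\eta$ we have $(1-a)^{-1}\le1+a/(1-\eta)\le2$. Thus
$$\mathbb E\exp\Big(\frac\eta G\sum_kw_k|c_{k,i}|^2\Big)=\mathbb E\prod_k\Big(1-\frac{\eta w_k}G\Big)^{-1}\le2^L\exp\Big(\frac{\eta(1-\varepsilon)K}{(1-\eta)G}\Big).$$
The power exceeds one exactly when $\sum_kw_k|c_{k,i}|^2>K$. Now apply Markov's inequality, the bound $(1-\varepsilon)/(1-\eta)\le1-\eta$, and a union bound over symbols.

(b) The other paths have independent Gaussian signatures, so they act as white noise. After multiplying by a scalar, $y=\sqrt\gamma\,c+z$ with $c=c_{k(l)}$ and $z$ independent standard Gaussian vectors. Therefore
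$$\log\frac1{p_{k(l)}}=(n-1)\log\Big(1+\frac{|\sqrt\gamma\|c\|+\xi|^2}{\chi}\Big),$$
where $\xi\sim\mathcal{CN}(0,1)$ and $\chi\sim\mathrm{Gamma}(n-1,1)$. The fraction, divided by $\gamma$, tends to one in probability. To conclude, use $\log(1+a\gamma)\ge a\log(1+\gamma)$ for $a\in[0,1]$. □

In the lower bounds of Appendices C and D, we have $N\ge K^{1+\varepsilon}$, and $(1+\rho)T$ is at most a power of $K$. By Lemmas 13 and 15(a), it suffices to bound $|h|$ from below in probability for the idealized algorithm of Lemma 15. In that algorithm, given the final weights and a channel whose paths lie in distinct cells,

$$h\sim\mathcal{CN}\Big(0,\ \rho\sum_l|\alpha_l|^2w_{k(l)}\Big).\tag{13}$$

## APPENDIX C: PROOF OF THEOREM 3

**Upper bound.** Fix $\varepsilon>0$. All estimates below are uniform over schedules and policies.

The beams of the first block are deterministic. Define
$$\omega(\vartheta)=\frac{\rho(n_1+2)}{\ell_r}\cdot\frac1{n_1}\sum_{t\le n_1}|x_t(\vartheta)|^2,\qquad X=\max_l|\alpha_l|^2\omega(\theta_l).$$
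Since $\int\omega\le\rho(n_1+2)/\ell_r$,

$$1-\frac{n_1}T\le\Big(1-\frac1\lambda\int\omega\Big)^++o(1).\tag{14}$$

The first block contributes at most $(1+\varepsilon)\log(1+\rho)$ to (9). For $j\ge2$, put
$$Z_j=\max_l\log(1+\rho\bar g_{j,l})/\ell_1.$$
Then $Z_j\le b-1+o(1)$, and $\mathbb E\log(1+\max_l\gamma_{j,l})\le\ell_1\mathbb EZ_j+\log2$. We claim that

$$\mathbb EZ_j\le\mathbb E\,\psi_r\big((1+2\varepsilon)X\big)+o(1),\qquad 2\le j\le r+1.\tag{15}$$

Lemma 11 and the inequality $\log(1+\gamma)\le\gamma$ give

$$\log(1+\bar g_{2,l})\le(1+\varepsilon)X\ell_r+O_P(1).\tag{16}$$

For $r=1$, this and $\bar g_{2,l}\le N$ prove (15).

Now let $r\ge2$, and fix $\beta$ with $(1+\varepsilon)/(1+2\varepsilon)<\beta<1$. We show that on the event $(1+2\varepsilon)X\le1$, outside a set of vanishing probability,

$$\bar g_{j,l}\le\ell_{r+1-j}^{\,\beta}\qquad\text{for all }l\text{ and }2\le j\le r+1.\tag{17}$$

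The case $j=2$ follows from (16). Suppose (17) holds up to some $j$ with $2\le j\le r$. In (10), the first block's term is at most $\ell_r$. The term of block $i\in[2,j]$ is at most
$$(T+2)\rho|\alpha_l|^2\bar g_{i,l}=O_P\big(\ell_r\,\ell_{r+1-j}^{\,\beta}\big).$$
Since $\ell_r\le\log\ell_{r+1-j}$, the right side of (10) is $o_P(\ell_{r+1-j})$. Exponentiating gives (17) for $j+1$.

Under (17), $\bar g_{j,l}\le1/\rho$, so $Z_j=o(1)$. On the event $(1+2\varepsilon)X>1$, we use $Z_j\le b-1+o(1)$. This proves (15).

Replacing $\omega$ by $(1+2\varepsilon)\omega$ lowers $(1-\int\omega/\lambda)^+$ by at most $2\varepsilon$. Hence (9), (14) and (15) give
$$\limsup C_r/\ell_1\le(1+\varepsilon)(V+2\varepsilon b).$$
Let $\varepsilon\to0$.

**Lower bound.** The function $\psi_r$ is nondecreasing and left-continuous. By monotone convergence, it suffices to consider bounded $\omega$ with $S=\int\omega\in(0,\lambda)$.

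For small $\varepsilon$, run Algorithm 1 with this profile and with
$$n_1=\big\lceil(1-\varepsilon)^{-4}S\ell_r/\rho\big\rceil,\qquad n_2=\dots=n_r=\lfloor\varepsilon T\rfloor.$$
The fraction of the slot left for data tends to $1-(1-\varepsilon)^{-4}S/\lambda-(r-1)\varepsilon$.

Almost surely, the directions are distinct Lebesgue points of $\omega$. Fix such a channel with $X=\max_l|\alpha_l|^2\omega(\theta_l)>1$. The statements below hold with probability tending to one.

In the first block the interference power tends to zero. For the path that attains $X$, the quantity $\gamma$ of Lemma 15(b) satisfies
$$n_1\log(1+\gamma)=(1+o(1))(1-\varepsilon)^{-3}X\ell_r.$$
By that lemma and the update rule, the weight of this path becomes at least $\min\{G,\ell_{r-1}^{\,X}\}$.

If $r=1$, then (13) gives
$$\log|h|^2/\ell_1\ge\min\{(1-\varepsilon)^2b,\,X\}-1-o_P(1).$$

If $r\ge2$, let $W_j$ be the value of $\max_l|\alpha_l|^2w_{k(l)}$ after block $j$. Since $X>1$, we have $W_1\ge\ell_{r-1}$.

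Suppose $W_j\ge\ell_{r-j}$ for some $1\le j<r$. In block $j+1$, the path attaining $W_j$ has weight at least one, and
$$\gamma\ge\frac{\rho W_j}{1+L\rho W_j}\ge\frac{\rho\,\ell_{r-j}}2 .$$
Because $\rho n_{j+1}\to\infty$, we get $n_{j+1}\log(1+\gamma)/\ell_{r-j}\to\infty$. By Lemma 15(b), the new weight of this path is at least $\min\{G,\ell_{r-j-1}^{\,a}\}$ for every fixed $a$. If $j+1<r$, this gives $W_{j+1}\ge\ell_{r-j-1}$. If $j+1=r$, the weight equals $G$. Therefore
$$\log|h|^2/\ell_1\ge(1-\varepsilon)^2b-1-o_P(1).$$

In both cases, apply Lemma 14 and Fatou's lemma. Then let $\varepsilon\to0$ and take the supremum over $\omega$. □

## APPENDIX D: PROOF OF THEOREM 5

Write $I_\alpha=\log(1+\rho|\alpha|^2)$, so that $\mathbb EI_\alpha\le\log(1+\rho)$. We drop the path index.

**Upper bound.** Put $\mu_j=\mathbb E[\log(1+\gamma_j)\mid\alpha]$. Since $\mathbb E[\bar g_1\mid\alpha]\le1$, Jensen's inequality gives $\mu_1\le I_\alpha$. We also have $\log(1+\gamma_j)\le I_\alpha+\log(1+\bar g_j)$. So Lemma 11 yields
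$$\mu_{j+1}\le I_\alpha+(1+\varepsilon)\sum_{i\le j}(n_i+2)\mu_i+O(1).$$
By induction,
$$\mu_{j+1}\le(1+\varepsilon)^j\,n_1\cdots n_j\,I_\alpha+O\big((1+I_\alpha)T^{j-1}\big),$$
with constants depending only on $\varepsilon$ and $r$. In addition, $\mu_{r+1}\le I_\alpha+\log N$.

The first $r$ blocks thus contribute $O(T^{r-1})$ to (9). Write $n_1+\dots+n_r=uT$, so that $n_1\cdots n_r\le(uT/r)^r$. The last block contributes at most
$$(1+\varepsilon)^{r+1}(1-u)\,\mathbb E\min\{\log N,\ (uT/r)^rI_\alpha\}+O(T^{r-1}).$$
Maximize over $u$, divide by $T^r$, and let $T\to\infty$ and then $\varepsilon\to0$.

**Lower bound.** The TX may switch antennas off, so by monotone convergence we may assume $B<\infty$. Fix $u\in(0,1)$. Run Algorithm 1 with $\omega\equiv1$ and with $r$ training blocks of length $n=\lfloor uT/r\rfloor$.

Fix $\alpha\ne0$, and let $w^{(j)}$ be the weight of the occupied cell after block $j$. We show that, with probability tending to one,

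$$\log w^{(j)}\ge\min\{\log G,\ (1-\varepsilon)^{4j}n^jI_\alpha\},\qquad1\le j\le r.\tag{18}$$

As long as $w^{(j-1)}\ge1-\varepsilon$, Lemma 15(b) gives, with probability tending to one,
$$\log w^{(j)}\ge\min\Big\{\log G,\ (1-\varepsilon)^2n\log\big(1+\rho|\alpha|^2w^{(j-1)}\big)-O(1)\Big\}.$$
For $j=1$ we have $w^{(0)}=1-\varepsilon$, so the inner logarithm is at least $(1-\varepsilon)I_\alpha$. For $j\ge2$ it is at least $\log w^{(j-1)}-O(1)$, and $\log w^{(j-1)}\to\infty$. Induction proves (18).

By (13), $\log|h|^2=\log w^{(r)}+O_P(1)$. Also $(\log G)/T^r\to(1-\varepsilon)^2B$. Apply Lemma 14 and Fatou's lemma, let $\varepsilon\to0$, and maximize over $u$. For $B=\infty$, the maximum in (5) is at $u=r/(r+1)$. □

## APPENDIX E: PROOF OF THEOREM 7

**Upper bound.** Let $\rho\ge1$ and $\delta\in(0,1)$. Write $U\lesssim U'$ if $U\le U'+R$, where $R\ge0$ has expectation bounded independently of $\rho$, $N$ and the policy. Put
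$$a_{t,l}=\log(1+\rho g_{t,l}),\qquad a_t=\max_la_{t,l}.$$
Then $a_{t,l}\le\log\rho+\log(1+g_{t,l})$. Since $\log a\le a$, Lemma 12 implies

$$\log v(\theta_l,y^n)+\log\Big(1+\rho\sum_{i\le n}g_{i,l}\Big)\lesssim-\log q(y^n).\tag{19}$$

*Step 1: growth of the SNR.* If $f(t)=0$, then $\mathbb Eg_{t,l}\le1$, and so $a_{t,l}\lesssim\log\rho$.

Otherwise, apply (19) with
$$n=f(t),\qquad v=\frac{1+|x_t(\vartheta)|^2}2,\qquad q=\prod_{i\le n}q_\delta(\tilde y_i).$$
Here $\tilde y_i$ is $y_i$ minus the contribution of the other paths. Given those paths, the subtracted term depends only on $y^{i-1}$, so $q$ is a density.

We have $1+|\tilde y_i|^2\le2(1+|\alpha_l|^2)(1+|z_i|^2)(1+\rho g_{i,l})$. Hence $-\log q\lesssim(1+\delta)\sum_{i\le n}a_{i,l}$. The second term in (19) is at least $a_{n,l}$. Therefore
$$a_{t,l}\lesssim\log\rho+(1+\delta)\sum_{i<f(t)}a_{i,l}+\delta\,a_{f(t),l}.$$
Induction on $t$ gives $a_{t,l}\lesssim(A_t+O(\delta))\log\rho$, where the constant in $O(\delta)$ depends only on $T$. Summing the remainders over $l$ gives the same bound for $a_t$. Together with $a_t\le\log(1+\rho N)$, this yields

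$$\mathbb Ea_t\le\big(\min\{A_t,1+b\}+O(\delta)+o(1)\big)\log\rho.\tag{20}$$

*Step 2: the cost of learning the channel.* Put $\Gamma_l=g_{T-1,l}+g_{T,l}$. Apply (19) with
$$n=T,\qquad v=\frac{1+|x_{T-1}(\vartheta)|^2+|x_T(\vartheta)|^2}3,\qquad q=p_\phi.$$
This gives
$$\log p_\phi(y^T)\lesssim-\log(1+\Gamma_l)-\log(1+\rho\Gamma_l)\le\log\rho-2\log(1+\rho\Gamma_l).$$
The bound holds for each of the $L$ paths, so we may take the path with the largest $\Gamma_l$:
$$\log p_\phi(y^T)\lesssim\log\rho-a_{T-1}-a_T.$$

*Step 3: conclusion.* Since $|s_t|^2\le L\|\alpha\|^2\rho\max_lg_{t,l}$, we have $-\log q_\delta(y_t)\lesssim(1+\delta)a_t$. By Step 2, the expectation in (8) is at most
$$\log\rho+\sum_{t\le T-2}\mathbb Ea_t+\delta\sum_{t\le T}\mathbb Ea_t+O(1).$$
Insert (20), let $\rho\to\infty$, and then let $\delta\to0$. This gives $\limsup C_f/\log\rho\le d_f$.

**Lower bound.** We analyze Algorithm 2.

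*Step 1: the algorithm respects the schedule.* At symbol $t$, the TX can decode the first $\sum_{i\le f(t)}d_i=\sum_{i<f(t)}D_i$ digits. If some $D_i$ in this sum equals $D+\nu$, the sum is at least $\nu\ge\nu_t$. Otherwise it equals $D(A_t-1)\ge\nu_t$. So $I_t$ is known in time. Its length is $4^{-\nu_t}/L$, so the beam has power at most one.

*Step 2: the amount of data.* Since $D+\nu\le Dm\le DA_{T-1}$, we have $D_{T-1}=D+\nu$. For $t\le T-2$,
$$D_t/D\to\min\{m,A_t\}=\min\{1+b,A_t\}.$$
The number of data digits per slot is therefore
$$\sum_{t\le T-1}D_t-\nu=D+\sum_{t\le T-2}D_t=(Td_f+o(1))D.$$

*Step 3: decoding.* Suppose exactly one path lies in $[0,1/L)$. This is certain for $L=1$, and has probability $(1-1/L)^{L-1}$ for $L\ge2$. Call its gain $\alpha_l$, which is nonzero almost surely. With probability tending to one,
$$\max_t|z_t|\le\rho^{\varepsilon/2}|\alpha_l|/42.$$
We show by induction that all chunks are then decoded correctly. The first chunk is empty.

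Suppose the chunks before $t\ge2$ are correct. For $i\le t$ we then have $y_i=h_ic_i+z_i$, where $h_i=\sqrt\rho\,\alpha_l2^{\nu_i}$ and $c_i=c_i(\theta_l)$. Put
$$\eta=\frac{2^{-d_t}|h_{t-1}|}{14}=\frac{2^{-D}\sqrt\rho\,|\alpha_l|}{14}\ge3\max_i|z_i|.$$
The estimate $\hat h=y_{t-1}/c_{t-1}$ satisfies $|\hat h-h_{t-1}|\le\eta$, so $|\hat h|\ge\frac{13}{14}|h_{t-1}|$. Since $\nu_t\ge\nu_{t-1}$,
$$\big|2^{\nu_{t-1}-\nu_t}y_t-\hat hc_t\big|\le2\eta.$$
The decoder's statistic is therefore within $\frac2{13}2^{-d_t}$ of $c_t$. This is less than half the spacing of $\mathcal Q_{d_t}$, so $\hat c_t=c_t$.

*Step 4: the array and the rate.* If $m>1$, the beams are $K$-cell beams with
$$K=L4^\nu=\rho^{(1-\varepsilon)(m-1)+o(1)}.$$
Since $m-1\le b$, Lemma 13 applies. If $m=1$, then $\nu=0$, and we send the constant beams $c_t$ on all of $[0,1)$ instead. These are array beams, and Step 3 applies with the almost surely nonzero gain $\sum_l\alpha_l$.

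Take the data digits to be uniform, and let $P$ be the probability that they are all decoded correctly. By Fano's inequality, the mutual information per slot is at least
$$P\,(Td_f+o(1))\,D\log4-\log2.$$
The slots form a memoryless channel, so this is achievable. Finally, $D\log4\sim(1-\varepsilon)\log\rho$. Letting $\varepsilon\to0$ completes the proof. □

## REFERENCES

[1] Y. Zhang, S. Basu, S. Shakkottai, and R. W. Heath Jr. 2020. MmWave Codebook Selection in Rapidly-Varying Channels via Multinomial Thompson Sampling. D-STOP Technical Report 158, The University of Texas at Austin.

[2] H. Shokri-Ghadikolaei, L. Gkatzikis, and C. Fischione. 2015. Beam-searching and Transmission Scheduling in Millimeter Wave Communications. In *Proc. IEEE ICC*.

[3] M. Hussain and N. Michelusi. 2017. Throughput Optimal Beam Alignment in Millimeter Wave Networks. arXiv:1702.06152.

[4] C. Liu, M. Li, S. V. Hanly, I. B. Collings, and P. Whiting. 2016. Millimeter Wave Beam Alignment: Large Deviations Analysis and Design Insights. arXiv:1611.04212.

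[5] H. Hassanieh, O. Abari, M. Rodriguez, M. Abdelghany, D. Katabi, and P. Indyk. 2018. Fast Millimeter Wave Beam Alignment. In *Proc. ACM SIGCOMM*.

[6] A. Lalitha, N. Ronquillo, and T. Javidi. 2017. Improved Target Acquisition Rates with Feedback Codes. arXiv:1712.05865.

[7] P. Khirwadkar, R. Rajamäki, and P. Pal. 2026. Grassmannian-Coded Beamforming for mmWave Channel Sensing with Unknown Complex Path Gain. arXiv:2604.19904.

[8] G. Kramer. 2012. Information Networks with In-Block Memory. arXiv:1206.5389.

[9] S. Li and G. Caire. 2023. On the Capacity and State Estimation Error of "Beam-Pointing" Channels: The Binary Case. *IEEE Transactions on Information Theory*.

[10] Siyao Li, Shuangyang Li, and G. Caire. 2025. On the Sensing Capacity of Gaussian "Beam-Pointing" Channels with Block Memory and Feedback. arXiv:2508.20997.

[11] L. Zheng and D. N. C. Tse. 2002. Communication on the Grassmann Manifold: A Geometric Approach to the Noncoherent Multiple-Antenna Channel. *IEEE Transactions on Information Theory* 48, 2.

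[12] Y. Xiong, W. Zhao, F. Liu, S. Jin, and J. Zhang. 2026. Exact Degrees of Freedom of Spatially Sparse MIMO Channels Without Prior CSI. arXiv:2609.07926.

[13] P. Indyk, E. Price, and D. P. Woodruff. 2011. On the Power of Adaptivity in Sparse Recovery. arXiv:1110.3850.

[14] E. Price and D. P. Woodruff. 2012. Lower Bounds for Adaptive Sparse Recovery. arXiv:1205.3518.

[15] E. Arias-Castro, E. J. Candès, and M. A. Davenport. 2011. On the Fundamental Limits of Adaptive Sensing. arXiv:1111.4646.

[16] M. L. Malloy and R. D. Nowak. 2012. Near-Optimal Compressive Binary Search. arXiv:1203.1804.

[17] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. 2017. Learning with Limited Rounds of Adaptivity: Coin Tossing, Multi-Armed Bandits, and Ranking from Pairwise Comparisons. In *Proc. COLT*.

[18] A. Lapidoth and S. M. Moser. 2003. Capacity Bounds via Duality with Applications to Multiple-Antenna Systems on Flat-Fading Channels. *IEEE Transactions on Information Theory* 49, 10.

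[19] W. Yang, G. Durisi, T. Koch, and Y. Polyanskiy. 2014. Quasi-Static Multiple-Antenna Fading Channels at Finite Blocklength. *IEEE Transactions on Information Theory* 60, 7.

[20] V. Vovk and R. Wang. 2021. E-values: Calibration, Combination and Applications. *Annals of Statistics* 49, 3.
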